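# Shifting the Biases: A Short Proof that Large Learning Rates in Denoising Score Matching Prevent Memorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact minimizer of the denoising score matching risk leads a diffusion model to reproduce its training sample. Wu, Marion, Biau and Boyer (2025) proved that, for one-dimensional data and small noise $\sigma$, a two-layer ReLU network trained with a large learning rate has no stable minimum near this minimizer. We give a self-contained proof of their theorem, constants included, in about a page. The proof examines the Hessian in a single direction: the shift of the biases that translates the input of the network. It also gives a stronger result. The learning rate need only be of order $\sigma^4$ instead of $\sigma^2$, the lower bound on the excess risk improves from order $\sigma^{20}$ to the optimal order $\sigma^{-2}$, and the data may have any dimension.

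## 1. Introduction

A diffusion model generates data from a score function, which is usually fitted by denoising score matching (Hyvärinen, 2005; Vincent, 2011). On a finite sample, the best possible fit is the *empirical optimal score* $s^\star$, and a model that uses it returns copies of the training points (Li et al., 2024). One would therefore like to know what keeps trained networks away from $s^\star$.

Wu et al. (2025, Theorem 8) showed that a large learning rate is enough. Their proof is built around a weighted total variation of the derivative of the network. They bound it from below by locating oscillations of the network between consecutive data points. They bound it from above by computing the whole Hessian of the risk, comparing its tangent kernel part with the total variation, and controlling the residual at every ReLU kink. A separate study of the posterior moments of the data bounds the risk of $s^\star$.

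**Contributions.** We prove the same theorem without any of these steps. Near a training point, the regression target is a line of slope $-1/\sigma^2$. If a network fits this line, then translating the network by $t$ costs about $t^2/\sigma^4$ in risk. A translation is a straight line in parameter space, because it only shifts the biases. A good fit therefore forces a curvature of about $2/\sigma^4$ along that line, whereas stability at learning rate $\eta$ allows at most $2/\eta$. One Gaussian change of variables makes this rigorous.

**Theorem 1 (informal).** *Suppose that $\sigma$ is small compared with the spacing of the data and that $\eta\geqslant2\sigma^4$. Then every linearly stable local minimum of the denoising score matching risk over two-layer ReLU networks has excess risk at least $1/(10\sigma^2)$.*

Sections 3 and 4 recall the setting. Section 5 bounds the risk of $s^\star$. Section 6 bounds the curvature and deduces the precise result, Theorem 5, which contains the theorem of Wu et al. No result of their paper is assumed.

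## 2. Related work

**Stability of minima.** The bound on the top Hessian eigenvalue at a stable minimum is standard (Wu et al., 2018; Mulayoff et al., 2021, Lemma 1), and Lemma 2 repeats its usual proof. Mulayoff et al. (2021) and Qiao et al. (2024) convert it into a weighted total variation bound for univariate networks, and Nacson et al. (2023) treat several variables. This is the route followed by Wu et al. (2025).

**Parameter derivatives and input derivatives.** The closest precedent for our method is due to Ma and Ying (2021). They use the first-layer weights to exchange a perturbation of the input for one of the parameters, and deduce that flat interpolating minima have small input gradients. We make this exchange through the biases, at minima that need not interpolate. We combine it with two classical tools, the Gaussian shift formula and Gaussian integration by parts (Stein, 1981). Integration by parts is also the basis of score matching (Hyvärinen, 2005).

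**Memorization in diffusion models.** Other explanations for the absence of memorization include early stopping (Bonnaire et al., 2025) and algorithmic stability (Farghly et al., 2026); see Marion and Wu (2026) for a survey. Sule et al. (2026) relate memorization to the curvature of the loss with respect to the data. The empirical denoiser is known to resemble the nearest-neighbor rule at small noise (see, e.g., Zeno et al., 2023), which suggests the comparison made in Section 5. We know of no earlier proof of the theorem of Wu et al. other than their own.

## 3. The denoising problem

Fix $\mu,\sigma\in(0,1)$ and a sample $x_1<\dots<x_n$, $n\geqslant2$, with minimum spacing $\Delta=\min_i(x_{i+1}-x_i)$. Let $X$ be uniform on the sample, let $Z\sim\mathcal N(0,1)$ be independent of $X$, and put $Y=\mu X+\sigma Z$. The denoising score matching risk of a function $s$ is

$$
\mathcal R_n(s)=\mathbb E\Big[\Big(s(Y)+\frac{Y-\mu X}{\sigma^2}\Big)^2\Big]=\mathbb E\Big[\Big(s(Y)+\frac Z\sigma\Big)^2\Big].
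$$

This is a least-squares problem. Its minimizer over all measurable functions is the empirical optimal score $s^\star(y)=-\mathbb E[Z\mid Y=y]/\sigma$.

## 4. Networks, training, and linear stability

**Model.** As in Wu et al. (2025), the networks are

$$
s_\theta(y)=\frac1m\sum_{\ell=1}^m w^{(2)}_\ell\,\phi\big(w^{(1)}_\ell y+b_\ell\big),\qquad \phi(u)=\max(u,0).
$$

The signs $w^{(1)}_\ell\in\{\pm1\}$ are frozen, and $\theta=(w^{(2)},b)\in[-A,A]^m\times\mathbb R^m$ is trained. We write $\mathcal R_n(\theta)$ for $\mathcal R_n(s_\theta)$. Following their convention, local minima are taken in the interior of the parameter set.

Wu et al. assume that $A\geqslant C_n/\sigma^6$ for a constant $C_n\geqslant1$, and that $A$ grows polynomially in $1/\sigma$. We keep only the weaker assumption $A\geqslant1/\sigma$.

**Training.** Stochastic gradient descent (SGD) iterates $\theta_{j+1}=\theta_j-m\eta\nabla\hat{\mathcal R}_j(\theta_j)$ with independent, identically distributed losses

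$$
\hat{\mathcal R}_j(\theta)=\frac1B\sum_{i\in\mathcal B_j}\Big(s_\theta(Y_i)+\frac{Y_i-\mu x_i}{\sigma^2}\Big)^2 .
$$

The batch $\mathcal B_j$ contains each index with probability $B/n$, where $B\geqslant1$, and the $Y_i\sim\mathcal N(\mu x_i,\sigma^2)$ are drawn afresh. The factor $1/B$ makes the loss unbiased. Omitting it amounts to increasing $\eta$, which preserves our bounds. Gradient descent (GD) uses $\mathcal R_n$ in place of $\hat{\mathcal R}_j$.

**Linearly stable minima.** At a local minimum $\theta^\star$ of $\mathcal R_n$, the linearized iteration is

$$
\theta_{j+1}=\theta_j-m\eta\big(g_j+H_j(\theta_j-\theta^\star)\big),\tag{1}
$$

where $g_j$ and $H_j$ are the gradient and Hessian at $\theta^\star$ of the loss used in step $j$. The minimum is *linearly stable* if, for some $\varepsilon>0$, every trajectory of (1) started within distance $\varepsilon$ of $\theta^\star$ satisfies $\limsup_j\mathbb E\|\theta_j-\theta^\star\|\leqslant\varepsilon$.

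These derivatives exist. Almost surely no $Y_i$ lies on a kink, so $\hat{\mathcal R}_j$ is a polynomial near $\theta^\star$. The risk $\mathcal R_n$ is $C^2$, as is checked in Appendix A. Set $H=\mathbb E[H_j]$, that is,

$$
H=\nabla^2\mathcal R_n(\theta^\star)\ \text{ for GD},\qquad H=\mathbb E\big[\nabla^2\hat{\mathcal R}_j(\theta^\star)\big]\ \text{ for SGD}.\tag{2}
$$

**Lemma 2.** *If $\theta^\star$ is linearly stable, then $\lambda_{\max}(H)\leqslant 2/(m\eta)$.*

**Proof.** The pair $(g_j,H_j)$ is integrable and independent of $\theta_j$, and $\mathbb E[g_j]=\nabla\mathcal R_n(\theta^\star)=0$ by dominated convergence. Hence $\mathbb E[\theta_j-\theta^\star]=(I-m\eta H)^j(\theta_0-\theta^\star)$. Take for $\theta_0-\theta^\star$ a top eigenvector of $H$ of norm $\varepsilon/2$. Stability keeps this sequence bounded, so $|1-m\eta\lambda_{\max}(H)|\leqslant1$. ∎

The two matrices in (2) can differ, because the second does not see the kinks. Wu et al. define stability through SGD and then work with the inequality of Lemma 2 for the first matrix. We use stability only through this inequality and treat both matrices, so our result holds under either convention.

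## 5. Risk of the empirical optimal score

Since $s^\star$ is a minimizer, its risk is bounded by that of any competitor.

**Lemma 3.** *One has $\mathcal R_n(s^\star)\leqslant 48/(\mu\Delta)^2$.*

**Proof.** Let $N(y)$ be the point of $\{\mu x_1,\dots,\mu x_n\}$ nearest to $y$, with ties broken to the left, and put $D=|N(Y)-\mu X|$. The function $y\mapsto(N(y)-y)/\sigma^2$ has risk $\mathbb E[D^2]/\sigma^4$. Since $|N(Y)-Y|\leqslant|\mu X-Y|=\sigma|Z|$, we have $D\leqslant2\sigma|Z|$. Moreover, $D$ is either $0$ or at least $\mu\Delta$. Therefore

$$
\mathcal R_n(s^\star)\leqslant\frac{\mathbb E[D^2]}{\sigma^4}\leqslant\frac{\mathbb E[D^4]}{\sigma^4\mu^2\Delta^2}\leqslant\frac{16\,\mathbb E[Z^4]}{\mu^2\Delta^2}=\frac{48}{\mu^2\Delta^2}.\qquad∎
$$

## 6. Translations and memorization

Let $v=(0,w^{(1)})\in\mathbb R^{2m}$. Adding $tv$ to $\theta$ replaces each $b_\ell$ by $b_\ell+tw^{(1)}_\ell$, so

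$$
s_{\theta+tv}(y)=s_\theta(y+t)\qquad\text{and}\qquad\|v\|^2=m.\tag{3}
$$

The next proposition says that a minimum with small risk is sharp in the direction $v$.

**Proposition 4.** *Let $\theta^\star$ be a local minimum of $\mathcal R_n$. Then both matrices in (2) satisfy*

$$
v^\top Hv\geqslant\frac2{\sigma^4}-\frac{5\,\mathcal R_n(\theta^\star)}{\sigma^2}.
$$

**Proof.** Write $s=s_{\theta^\star}$, $r=s(Y)+Z/\sigma$, and $R=\mathbb E[r^2]=\mathcal R_n(\theta^\star)$. Multiplying the outer weights by $1+t$ gives the risk $\mathbb E[(r+ts(Y))^2]$, which has a local minimum at $t=0$. Thus $\mathbb E[r\,s(Y)]=0$, that is,

$$
\mathbb E[rZ]=\sigma R.\tag{4}
$$

*The first matrix.* By (3) and the change of variables $z\mapsto z-t/\sigma$ in the Gaussian integral,

$$
\mathcal R_n(\theta^\star+tv)=\mathbb E\Big[\Big(s(Y+t)+\frac Z\sigma\Big)^2\Big]=\mathbb E\Big[\Big(r-\frac t{\sigma^2}\Big)^2e^{tZ/\sigma-t^2/(2\sigma^2)}\Big].
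$$

On the right, $t$ no longer appears inside the network. As $r$ grows at most linearly in $|Z|$, we may differentiate twice under the expectation. At $t=0$ this gives

$$
v^\top Hv=\frac2{\sigma^4}-\frac{4\,\mathbb E[rZ]}{\sigma^3}+\frac{\mathbb E[r^2Z^2]-R}{\sigma^2}\geqslant\frac2{\sigma^4}-\frac{5R}{\sigma^2},\tag{5}
$$

by (4) and $\mathbb E[r^2Z^2]\geqslant0$.

*The second matrix.* Almost surely $s$ is affine near $Y$, so $t\mapsto(s(Y+t)+Z/\sigma)^2$ has second derivative $2s'(Y)^2$ at $0$. Gaussian integration by parts and (4) give $\mathbb E[s'(Y)]=\mathbb E[Zs(Y)]/\sigma=R-\sigma^{-2}$. By Jensen's inequality,

$$
v^\top Hv=2\,\mathbb E[s'(Y)^2]\geqslant2\Big(\frac1{\sigma^2}-R\Big)^2\geqslant\frac2{\sigma^4}-\frac{4R}{\sigma^2}.\tag{6}
$$

This proves the claim in both cases. ∎

The main result now follows. Its second assertion is Theorem 8 of Wu et al. (2025).

**Theorem 5.** *Every linearly stable local minimum $\theta^\star$ of $\mathcal R_n$ satisfies*

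$$
\mathcal R_n(\theta^\star)-\mathcal R_n(s^\star)\geqslant\frac{2}{5\sigma^2}-\frac{2\sigma^2}{5\eta}-\frac{48}{\mu^2\Delta^2}.\tag{7}
$$

*In particular, for some $\sigma_0>0$ depending only on $\mu$, $n$ and $\Delta$, the conditions $\sigma\leqslant\sigma_0$ and $\eta>\frac{2^{12}\sigma^2}{\mu n^2\Delta}$ imply*

$$
\mathcal R_n(\theta^\star)-\mathcal R_n(s^\star)>\frac{\pi n^5\mu^3\Delta^3}{2^{36}e^{1/2}A^4\sigma^4}.\tag{8}
$$

**Proof.** Proposition 4, Lemma 2 and $\|v\|^2=m$ give

$$
\frac2{\sigma^4}-\frac{5\,\mathcal R_n(\theta^\star)}{\sigma^2}\leqslant v^\top Hv\leqslant m\,\lambda_{\max}(H)\leqslant\frac2\eta .
$$

Solving for $\mathcal R_n(\theta^\star)$ and applying Lemma 3 yields (7).

Now let $K=\pi n^5\mu^3\Delta^3/(2^{36}e^{1/2})$ and define $\sigma_0$ by

$$
\frac2{5\sigma_0^2}=K+\frac{\mu n^2\Delta}{2^{12}}+\frac{48}{\mu^2\Delta^2}.
$$

The condition on $\eta$ reads $\sigma^2/\eta<\mu n^2\Delta/2^{12}$. For $\sigma\leqslant\sigma_0$, the right-hand side of (7) is therefore strictly larger than $K$. Since $A\sigma\geqslant1$, we have $K\geqslant K/(A\sigma)^4$, and (8) follows. ∎

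Inequality (7) is considerably stronger than (8). When $A\geqslant C_n/\sigma^6$, the bound (8) is $O(\sigma^{20})$ as $\sigma\to0$. The bound (7) does not involve $A$, and it is at least $1/(10\sigma^2)$ whenever $\eta\geqslant2\sigma^4$ and $\sigma\leqslant\mu\Delta/22$. This is the precise form of Theorem 1.

The order $\sigma^{-2}$ cannot be improved. Indeed, (4) and the Cauchy–Schwarz inequality give $\sigma R\leqslant\sqrt R$, so every local minimum has risk at most $1/\sigma^2$.

## 7. Conclusion

The theorem of Wu et al. follows from the steepness of the denoising target near each training point. The oscillations of $s^\star$ between the points play no role, and the spacing $\Delta$ is needed only to bound the risk of $s^\star$. Because the proof does not use the order of the real line, it extends to multivariate data (Appendix B), a case that Wu et al. left for future work.

Like the original theorem, our result concerns the score at stable local minima. It does not assert that training reaches such a minimum, and it does not describe the generated distribution. Both questions lie beyond this argument.

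## References

T. Bonnaire, R. Urfin, G. Biroli, and M. Mézard. Why diffusion models don't memorize: The role of implicit dynamical regularization in training. *NeurIPS*, 2025.

T. Farghly, P. Rebeschini, G. Deligiannidis, and A. Doucet. Implicit regularisation in diffusion models: An algorithm-dependent generalisation analysis. *ICLR*, 2026.

A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research*, 6:695–709, 2005.

S. Li, S. Chen, and Q. Li. A good score does not lead to a good generative model. arXiv:2401.04856, 2024.

C. Ma and L. Ying. On linear stability of SGD and input-smoothness of neural networks. *NeurIPS*, 2021. arXiv:2105.13462.

P. Marion and Y.-H. Wu. Understanding diffusion models requires rethinking (again) generalization. arXiv:2605.06077, 2026.

R. Mulayoff, T. Michaeli, and D. Soudry. The implicit bias of minima stability: A view from function space. *NeurIPS*, 2021.

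M. S. Nacson, R. Mulayoff, G. Ongie, T. Michaeli, and D. Soudry. The implicit bias of minima stability in multivariate shallow ReLU networks. *ICLR*, 2023.

D. Qiao, K. Zhang, E. Singh, D. Soudry, and Y.-X. Wang. Stable minima cannot overfit in univariate ReLU networks: Generalization by large step sizes. *NeurIPS*, 2024.

C. M. Stein. Estimation of the mean of a multivariate normal distribution. *The Annals of Statistics*, 9:1135–1151, 1981.

S. Sule, X. Yu, B. Shin, Y. Liu, A. Hashemi, and H. Schaeffer. Loss curvature as a sampling-free proxy for memorization in diffusion models. arXiv:2610.19042, 2026.

P. Vincent. A connection between score matching and denoising autoencoders. *Neural Computation*, 23:1661–1674, 2011.

L. Wu, C. Ma, and W. E. How SGD selects the global minima in over-parameterized learning: A dynamical stability perspective. *NeurIPS*, 2018.

Y.-H. Wu, P. Marion, G. Biau, and C. Boyer. Taking a big step: Large learning rates in denoising score matching prevent memorization. *COLT*, PMLR 291:5718–5756, 2025. arXiv:2502.03435.

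C. Zeno, G. Ongie, Y. Blumenfeld, N. Weinberger, and D. Soudry. How do minimum-norm shallow denoisers look in function space? *NeurIPS*, 2023.

# Appendix

**Organization of the Appendix.** Appendix A checks that the first matrix in (2) is well defined. Appendix B gives the multivariate extension, which is not needed for Theorem 5.

## A. Smoothness of the risk

The twice differentiability of $\mathcal R_n$ was observed by Wu et al. (2025, Lemma 5). Here is a direct verification.

Let $p$ be the smooth density of $Y$. Expanding the square shows that $\mathcal R_n$ is a polynomial in the outer weights. Apart from the constant term, its coefficients are multiples of the following functions, evaluated at the biases, with $w,w'\in\{\pm1\}$:

$$
L(b)=\mathbb E[Z\phi(wY+b)],\qquad G(b,b')=\mathbb E[\phi(wY+b)\,\phi(w'Y+b')].
$$

Integration by parts gives $L(b)=\sigma w\,\mathbb P(wY+b>0)$, which is smooth. Next, $\partial_bG=\int_{\{wy+b>0\}}\phi(w'y+b')\,p(y)\,dy$, so

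$$
\partial_b^2G=\phi(b'-ww'b)\,p(-wb),\qquad\partial_{b'}\partial_bG=\mathbb P(wY+b>0,\ w'Y+b'>0).
$$

Both are continuous in $(b,b')$, and the same holds with the two variables exchanged. Hence $\mathcal R_n$ is $C^2$.

## B. Multivariate data

Let $x_1,\dots,x_n\in\mathbb R^d$ have minimum pairwise distance $\Delta>0$, let $Z\sim\mathcal N(0,I_d)$, and set $\mathcal R_n(s)=\mathbb E\|s(Y)+Z/\sigma\|^2$. Consider the networks

$$
s_\theta(y)=\frac1m\sum_{\ell=1}^m w^{(2)}_\ell\,\phi\big(\langle w^{(1)}_\ell,y\rangle+b_\ell\big),
$$

with frozen unit vectors $w^{(1)}_\ell$ and trained parameters $w^{(2)}_\ell\in\mathbb R^d$, $b_\ell\in\mathbb R$. Stability is defined as in Section 4. For GD, we include in the definition that $\mathcal R_n$ is twice differentiable at the minimum.

**Proposition 6.** *Every linearly stable local minimum $\theta^\star$ satisfies*

$$
\mathcal R_n(\theta^\star)-\mathcal R_n(s^\star)\geqslant\frac2{d+4}\Big(\frac d{\sigma^2}-\frac{\sigma^2}\eta\Big)-\frac{16\,d(d+2)}{\mu^2\Delta^2}.
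$$

**Proof.** Lemma 2 is unchanged. Since $\mathbb E\|Z\|^4=d(d+2)$, the proof of Lemma 3 gives $\mathcal R_n(s^\star)\leqslant16d(d+2)/(\mu\Delta)^2$. With $s$, $r$ and $R$ as in Proposition 4, rescaling the outer weights gives $\mathbb E\langle r,Z\rangle=\sigma R$.

Let $e_1,\dots,e_d$ be the canonical basis. Let $v_k$ have zero outer-weight entries and bias entries $\langle w^{(1)}_\ell,e_k\rangle$. Then $s_{\theta+tv_k}(y)=s_\theta(y+te_k)$ and $\sum_k\|v_k\|^2=m$. For GD, the change of variables behind (5), applied to $Z_k$, gives

$$
v_k^\top Hv_k=\frac2{\sigma^4}-\frac{4\,\mathbb E[r_kZ_k]}{\sigma^3}+\frac{\mathbb E[\|r\|^2Z_k^2]-R}{\sigma^2}.
$$

For SGD, the argument behind (6) gives

$$
v_k^\top Hv_k=2\,\mathbb E\|\partial_ks(Y)\|^2\geqslant2\big(\mathbb E[\partial_ks_k(Y)]\big)^2=2\Big(\frac1{\sigma^2}-\frac{\mathbb E[r_kZ_k]}\sigma\Big)^2 .
$$

In both cases $v_k^\top Hv_k\geqslant2\sigma^{-4}-4\sigma^{-3}\mathbb E[r_kZ_k]-\sigma^{-2}R$. Summing over $k$ and using Lemma 2, we obtain

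$$
\frac2\eta\geqslant\frac{2d}{\sigma^4}-\frac{(d+4)R}{\sigma^2}.
$$

Solving for $R$ and subtracting the bound on $\mathcal R_n(s^\star)$ completes the proof. ∎
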